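# Optimal Rates for Conditional Meta-Learning of Linear Representations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditional meta-learning uses $T$ tasks, each with $n$ examples, to learn a map from side information to a linear representation. For convex Lipschitz losses, Denevi, Pontil and Ciliberto bounded the cost of learning this map by a term of order $1/\sqrt T$, which does not vanish as $n$ grows. We reduce this term to $1/\sqrt{nT}$ in the same setting and with the same within-task algorithm. If the representation is updated once more on the new task, the cost falls to $1/(n\sqrt T)$, and to $\log T/(nT)$ when the size of the map is measured by its trace. All these bounds are dimension-free and come from one single-pass method. We also prove lower bounds over Schatten classes of representations. They match up to constants, apart from one logarithmic factor, and show that freezing the representation costs a factor $n$ in the number of tasks.

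## 1 Introduction

Related learning tasks can often be solved from fewer examples by sharing a linear representation (Baxter, 2000; Argyriou et al., 2008). Such a representation can be learned incrementally by convex methods (Bullins et al., 2019; Denevi et al., 2019). For heterogeneous environments, Denevi, Pontil and Ciliberto (2021), henceforth DPC, let the representation depend on side information about the task. Their main theorem compares the learned conditioning function with any fixed one, at a cost proportional to the norm of the latter divided by $\sqrt T$. However, the best conditioning function for their bound grows like $\sqrt n$. The guarantee therefore needs about $n^2$ tasks to reach the $1/\sqrt n$ error of that function.

A term of order $1/\sqrt T$ is a familiar obstacle when tasks are sampled independently (Maurer et al., 2016). Later work avoids it in well-specified regression models, under conditions on the input distributions or on task diversity (Du et al., 2021; Tripuraneni et al., 2021). Cai et al. (2026) give sharp rates for estimating a shared subspace. Riou et al. (2023) obtain fast rates in $T$ for a different inner learner, the Gibbs posterior. For general convex losses on a bounded domain, Khodak et al. (2019) learn a full regularization matrix with an overhead of order $n^{-1/2}T^{-1/8}$.

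The result closest to ours comes from multitask learning. Maurer and Pontil (2013) bound the risk of trace-norm constrained learning, with an overhead of order $\sqrt{\log(nT)/(nT)}$. By the reduction of Aliakbarpour et al. (2024), this transfers to a new task if one stores all past data and solves the multitask problem again. We compare with this approach in Sec. 5.

In this work we minimize the surrogate loss of DPC by proximal steps in the von Neumann relative entropy. This geometry comes from Tsuda et al. (2005). Proximal steps are standard in online learning (Kulis and Bartlett, 2010) and in meta-learning (Zhou et al., 2019). Our main observation is that the *value* of the proximal step still bounds the risk of the task, even when the step size is proportional to $n$.

**Contributions and Organization.** Sec. 2 describes the setting and distinguishes *frozen* representations from those *adapted* to the new dataset. We then make three contributions. First, in Sec. 3, we prove that the proximal value bounds the risk in both cases. Second, in Sec. 4, we derive our main theorem. Its frozen part keeps the first two terms of the DPC bound and divides the third by a factor of order $\sqrt n$. Its adapted part divides the third by a factor of order $n$. Third, in Sec. 5, we derive the resulting rates and prove lower bounds. Sec. 6 lists what remains open. Proofs not given in the text are in the appendix.

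## 2 Frozen and Adapted Representation Learning

We use the setting of DPC. For symmetric matrices, $\langle U,V\rangle=\operatorname{Tr}(UV)$, $\|\cdot\|_p$ is the Schatten $p$-norm, and $\|\cdot\|_F=\|\cdot\|_2$.

**Within-Task Algorithms.** A task is a distribution $\mu$ on $\mathbb R^d\times\mathbb R$. Its risk is $\mathcal R_\mu(w)=\mathbb E\,\ell(\langle x,w\rangle,y)$, assumed finite and with a minimum-norm minimizer $w_\mu$. Its input covariance is $C_\mu=\mathbb E\,xx^\top$. A dataset $Z=(x_i,y_i)_{i=1}^n$ has empirical risk $\mathcal R_Z$ and empirical covariance $C_Z=\frac1n\sum_i x_ix_i^\top$. For $\theta\succeq0$, let
$$|w|_\theta^2=\sup_g\,\{2\langle g,w\rangle-\langle g,\theta g\rangle\}.$$
This equals $\langle w,\theta^\dagger w\rangle$ on $\operatorname{Ran}(\theta)$ and $+\infty$ elsewhere. The within-task algorithm and its optimal value are
$$A(\theta,Z)=\operatorname*{argmin}_w\Big\{\mathcal R_Z(w)+\tfrac12|w|_\theta^2\Big\},\qquad F(\theta,Z)=\min_w\Big\{\mathcal R_Z(w)+\tfrac12|w|_\theta^2\Big\}.$$

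**Conditional Meta-Learning.** An environment $\rho$ generates a task and its side information, $(\mu,s)\sim\rho$, and then a dataset $Z\sim\mu^n$. A learner observes $T$ independent pairs $(s_t,Z_t)$ and the pair $(s,Z)$ of a new task $\mu$. It returns a vector $\hat w$, with excess risk
$$\mathcal E(\hat w)=\mathbb E\big[\mathcal R_\mu(\hat w)-\mathcal R_\mu(w_\mu)\big].$$
The expectation is over all the tasks and data. We call a learner *frozen* if $\hat w=A(\hat\tau(s),Z)$, where the function $\hat\tau$ depends only on the $T$ training tasks. The method of DPC is frozen. An *adapted* representation may also depend on $Z$.

**Conditioning Functions.** Fix a feature map $\Phi$ from side information to $\mathbb R^k$, and put $V_s=I_d\otimes\Phi(s)$. Let $\mathbb G$ be the space of symmetric block-diagonal matrices $G=\operatorname{diag}(H,B)$ with blocks of sizes $dk$ and $d$. Let $\mathbb G_+$ be its positive semidefinite cone. DPC consider the functions
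$$\tau_G(s)=V_s^\top HV_s+B,\qquad G\in\mathbb G_+.$$
The choice $\Phi\equiv0$ gives unconditional meta-learning. The following assumption is in force throughout.

**Assumption 1.** Each $\ell(\cdot,y)$ is convex and $L$-Lipschitz, $\|x\|\le R$ for all inputs, and $\|\Phi(s)\|\le K$ for all $s$.

We write $\kappa^2=(1+K^2)R^2$ and $\Lambda=L^2\kappa^2$. Subtracting $\ell(0,y)$ from the loss changes neither the algorithms nor the excess risk, so we assume $\ell(0,y)=0$ when proving upper bounds.

Let $W(s)=\mathbb E[w_\mu w_\mu^\top\mid s]$ and $C(s)=\mathbb E[C_\mu\mid s]$. We measure the quality of $G$ by
$$\mathcal W(G)=\mathbb E\,|w_\mu|^2_{\tau_G(s)},\qquad \mathcal C(G)=\mathbb E\operatorname{Tr}\big(\tau_G(s)C(s)\big).$$
If $\operatorname{Ran}W(s)\subseteq\operatorname{Ran}\tau_G(s)$ almost surely, then $\mathcal W(G)=\mathbb E\operatorname{Tr}(\tau_G(s)^\dagger W(s))$. Otherwise $\mathcal W(G)=+\infty$.

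The main theorem of DPC concerns stochastic gradient descent started at $G_0\in\mathbb G_+$, with a step size tuned to $\|G-G_0\|_F$. It states that
$$\mathcal E(\hat w)\le\frac{\mathcal W(G)}2+\frac{2L^2\mathcal C(G)}n+\Big(\frac12+\frac2n\Big)\frac{\Lambda\|G-G_0\|_F}{\sqrt T}.\tag{1}$$

## 3 The Advantage of Adapting the Representation

In this section we study a single task. The adjoint of $G\mapsto\tau_G(s)$ is the order-preserving linear map $\Psi_s(M)=\operatorname{diag}(V_sMV_s^\top,M)$. Since $V_s^\top V_s=\|\Phi(s)\|^2I_d$, every $M\succeq0$ satisfies
$$\langle G,\Psi_s(M)\rangle=\operatorname{Tr}(\tau_G(s)M),\qquad \operatorname{Tr}\Psi_s(M)\le(1+K^2)\operatorname{Tr}M.\tag{2}$$
Put $\hat Q=\frac{L^2}n\Psi_s(C_Z)$. Then $\hat Q\succeq0$ and $\operatorname{Tr}\hat Q\le\Lambda/n$.

**The Proximal Surrogate.** For $a>0$, define
$$\mathcal L(G,s,Z)=F(\tau_G(s),Z)+a\langle G,\hat Q\rangle.$$
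With $a=2$, this is the surrogate loss of DPC. It is convex and Lipschitz on $\mathbb G_+$ by Lemma 7 in App. A. The von Neumann relative entropy of $U\succeq0$ with respect to $G\succ0$ is
$$D(U\|G)=\operatorname{Tr}(U\log U-U\log G-U+G)\ge0.$$
For a step size $\eta>0$, define
$$\mathcal M(G,s,Z)=\min_{U\in\mathbb G_+}\Big\{\mathcal L(U,s,Z)+\frac1\eta D(U\|G)\Big\},\tag{3}$$
and denote the minimizer by $\operatorname{prox}(G,s,Z)$.

The objective in (3) is continuous, strictly convex and coercive, so the minimizer exists and is unique. It is also positive definite. Indeed, if $U$ is singular, replacing it by $U+tI$ changes the objective by at most $\eta^{-1}t\log t+O(t)$, which is negative for small $t>0$.

Taking $U=G$ shows that $\mathcal M\le\mathcal L$. The next two results show that this smaller quantity still bounds the risk. In both, $\mu$, $s$ and a positive definite $G\in\mathbb G$ are fixed, and $Z\sim\mu^n$. The proofs are in App. C.

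**Proposition 1 (Risk with a Frozen Representation).** *Let $n\ge16$, $a=2$ and $\eta=1/\Lambda$. Then*
$$\mathbb E_Z\,\mathcal R_\mu\big(A(\tfrac85\tau_G(s),Z)\big)\le\mathbb E_Z\,\mathcal M(G,s,Z).$$

**Proposition 2 (Risk with an Adapted Representation).** *Let $n\ge1$, $\delta\in(0,1]$, $a=2(1+\delta)$ and $\eta=\delta n/(32\Lambda)$. With $G^+=\operatorname{prox}(G,s,Z)$,*
$$\mathbb E_Z\,\mathcal R_\mu\big(A(\tau_{G^+}(s),Z)\big)\le\mathbb E_Z\,\mathcal M(G,s,Z).$$

In Prop. 2, the same dataset selects the representation and trains the predictor. This permits a step size larger by a factor of order $n$.

## 4 Proximal Meta-Learning Algorithm

Our method takes one proximal step for each task and then discards that task's data.

> **Algorithm 1 (Entropic Proximal Meta-Algorithm).**
>
> **Input** $a,\eta,\varepsilon>0$ and $G_0\in\mathbb G_+$.
>
> **Initialize** $G_1=G_0+\varepsilon I$.
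>
> **For** $t=1,\dots,T$: receive $(s_t,Z_t)$ and set $G_{t+1}=\operatorname{prox}(G_t,s_t,Z_t)$.
>
> **Return** $\bar G=\frac1T\sum_{t=1}^TG_t$.

On a new task we use one of the two predictors
$$\hat w_{\rm fr}=A\big(\tfrac85\tau_{\bar G}(s),Z\big),\qquad \hat w_{\rm ad}=A\big(\tau_{\operatorname{prox}(\bar G,s,Z)}(s),Z\big).$$
The first is frozen, and its conditioning function $\tau_{8\bar G/5}$ belongs to the class used by DPC.

**Theorem 3 (Excess Risk Bound for Algorithm 1).** *Let Assumption 1 hold and let $\varepsilon>0$. The following bounds hold for every $G\in\mathbb G_+$, with $D_\varepsilon=D(G+\varepsilon I\,\|\,G_0+\varepsilon I)$.*

*(a) If $n\ge16$, $a=2$ and $\eta=1/\Lambda$, then*
$$\mathcal E(\hat w_{\rm fr})\le\frac{\mathcal W(G)}2+\frac{2L^2\mathcal C(G)}n+\Lambda\Big(\frac{2\varepsilon}n+\frac{D_\varepsilon}T\Big).$$

*(b) If $n\ge1$, $\delta\in(0,1]$, $a=2(1+\delta)$ and $\eta=\delta n/(32\Lambda)$, then*
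$$\mathcal E(\hat w_{\rm ad})\le\frac{\mathcal W(G)}2+\frac{2(1+\delta)L^2\mathcal C(G)}n+\frac\Lambda n\Big(4\varepsilon+\frac{32D_\varepsilon}{\delta T}\Big).$$

*Proof.* Assume $\mathcal W(G)<\infty$. Put $U=G+\varepsilon I$ and $\mathcal L_t=\mathcal L(\cdot,s_t,Z_t)$. Since $G_{t+1}\succ0$, optimality in (3) shows that $(\log G_t-\log G_{t+1})/\eta$ is a subgradient of $\mathcal L_t$ at $G_{t+1}$. These subgradients are uniformly bounded. Hence each $\log G_t$ is bounded, and the expectations below are finite.

Expanding the definition of $D$ gives the three-point identity (Chen and Teboulle, 1993)
$$\langle\log G_{t+1}-\log G_t,\,U-G_{t+1}\rangle=D(U\|G_t)-D(U\|G_{t+1})-D(G_{t+1}\|G_t).$$
Combining it with the subgradient inequality, we obtain
$$\mathcal M(G_t,s_t,Z_t)=\mathcal L_t(G_{t+1})+\frac{D(G_{t+1}\|G_t)}\eta\le\mathcal L_t(U)+\frac{D(U\|G_t)-D(U\|G_{t+1})}\eta.$$

The function $D$ is jointly convex (App. B), so its partial minimization $\mathcal M(\cdot,s,Z)$ in (3) is convex. Moreover, $G_t$ is independent of $(s_t,Z_t)$. Jensen's inequality and summation over $t$ give
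$$\mathbb E\,\mathcal M(\bar G,s,Z)\le\frac1T\sum_{t=1}^T\mathbb E\,\mathcal M(G_t,s_t,Z_t)\le\mathbb E\,\mathcal L(U,s,Z)+\frac{D_\varepsilon}{\eta T}.\tag{4}$$
Now use $w_\mu$ as a candidate in the definition of $F$. Since $\tau_U(s)\succeq\tau_G(s)$ and $\operatorname{Tr}\hat Q\le\Lambda/n$,
$$\mathbb E\,\mathcal L(U,s,Z)\le\mathbb E\,\mathcal R_\mu(w_\mu)+\frac{\mathcal W(G)}2+\frac{aL^2\mathcal C(G)}n+\frac{a\varepsilon\Lambda}n.$$
Finally, apply Prop. 1 or Prop. 2 conditionally on $(\bar G,\mu,s)$. The left side of (4) then bounds the expected risk of the corresponding predictor. Substituting $a$ and $\eta$ proves both claims. ∎

The term $D_\varepsilon$ has bounds that involve neither $d$ nor $k$. They are proved in App. B.

**Proposition 4 (Size of the Entropy Term).** *We have $D_\varepsilon\le\|G-G_0\|_F^2/(2\varepsilon)$. If $G_0=0$, then also*
$$D_\varepsilon\le\operatorname{Tr}(G)\log\Big(1+\frac{\|G\|_\infty}\varepsilon\Big),\qquad D_\varepsilon\le\frac{\varepsilon^{1-p}\|G\|_p^p}{p-1}\quad(1<p\le2).$$

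**Comparison to the Bound of DPC.** Let $G\ne G_0$. Choose $\varepsilon=\frac12\|G-G_0\|_F\sqrt{n/T}$ in (a), and $\varepsilon=2\|G-G_0\|_F/\sqrt{\delta T}$ in (b). This uses the same knowledge as the step size behind (1). The last terms of the two bounds become
$$\frac{2\Lambda\|G-G_0\|_F}{\sqrt{nT}}\qquad\text{and}\qquad\frac{16\Lambda\|G-G_0\|_F}{n\sqrt{\delta T}}.$$
For $n\ge16$ we have $2/\sqrt n<1/2+2/n$. Thus (a) strictly improves (1), constants included.

With $G_0=0$ we also get faster rates in $T$. Choose $\varepsilon=n\operatorname{Tr}(G)/T$ in (a), and $\varepsilon=\operatorname{Tr}(G)/T$ with $\delta=1$ in (b). The last terms are then at most
$$\frac{\Lambda\operatorname{Tr}(G)\big(2+\log(1+T/n)\big)}T\qquad\text{and}\qquad\frac{\Lambda\operatorname{Tr}(G)\big(4+32\log(1+T)\big)}{nT}.$$

Knowledge of $G$ is not essential here. With $G_0=0$, $\delta=1$ and $\varepsilon=1/T$, a single run satisfies, for all $G\in\mathbb G_+$,
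$$\mathcal E(\hat w_{\rm ad})\le\frac{\mathcal W(G)}2+\frac{4L^2\mathcal C(G)}n+\frac{\Lambda\big(4+32\operatorname{Tr}(G)\log(1+T\|G\|_\infty)\big)}{nT}.\tag{5}$$

**Comparison to the Best Conditioning Function.** DPC minimize the first two terms of (1) over all conditioning functions. The minimum is $2L\,\mathbb E\|W(s)^{1/2}C(s)^{1/2}\|_1/\sqrt n$, and the minimizer is proportional to $\sqrt n$. Under their realizability assumption, it equals $\tau_{\sqrt nG_\rho}$ for some $G_\rho$ independent of $n$.

For this comparator and $G_0=0$, the last term of (1) has order $\sqrt{n/T}$. It has order $1/\sqrt T$ in (a) and $\log(1+T)/(T\sqrt n)$ in (b). In a fixed environment, the number of tasks sufficient to come within a constant factor of the minimum therefore drops from $O(n^2)$ to $O(n)$ and $O(1)$, respectively.

## 5 Minimax Rates

For $p\in[1,2]$ and $N,\sigma>0$, let $\mathcal P_p(N,\sigma)$ be the class of environments that satisfy Assumption 1 and admit some $G\in\mathbb G_+$ with
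$$\|G\|_p\le1,\qquad\mathcal W(G)\le N^2,\qquad\mathcal C(G)\le\sigma^2.$$
For $m\ge1$, define $r_1(m)=\log(1+m)/m$, and $r_p(m)=m^{-1/p}$ when $p>1$.

**Corollary 5 (Upper Bounds).** *There are constants $c_p$, depending only on $p$, such that Algorithm 1 with suitable inputs satisfies, throughout $\mathcal P_p(N,\sigma)$,*
$$\mathcal E(\hat w_{\rm ad})\le c_pLN\sqrt{\frac{\sigma^2+\kappa^2r_p(T)}n},\qquad\mathcal E(\hat w_{\rm fr})\le c_pLN\sqrt{\frac{\sigma^2+\kappa^2r_p(T/n)}n}.$$
*The second bound requires $T\ge n\ge16$.*

*Proof.* Take $G_0=0$ and $\delta=1$. Let $m=T$ in the adapted case and $m=T/n$ in the frozen case. In both cases, the last term in Thm. 3 is at most $32\Lambda(\varepsilon+D_\varepsilon/m)/n$. Use the comparator $\lambda G$ and set $\varepsilon=\lambda m^{-1/p}$. Prop. 4 gives $\varepsilon+D_\varepsilon/m\le c_p'\lambda r_p(m)$, with $c_p'$ depending only on $p$. The excess risk is therefore at most
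$$\frac{N^2}{2\lambda}+\frac{\lambda L^2}n\big(4\sigma^2+32c_p'\kappa^2r_p(m)\big).$$
Minimizing over $\lambda>0$ gives the result. ∎

The following lower bounds are proved in App. D.

**Theorem 6 (Lower Bounds).** *Let $\ell(u,y)=L|u-y|$, $\Phi\equiv0$, $p\in[1,2]$, $\sigma\le R$ and $d\ge5nT$. There is an absolute constant $c>0$ such that, in each case below, every learner of the stated kind satisfies*
$$\sup_{\rho\in\mathcal P_p(N,\sigma)}\mathcal E(\hat w)\ge cLN\sqrt{\frac{\sigma^2+R^2r}n}.$$

*(i) Arbitrary learners, with $r=T^{-1/p}$, provided that $\sigma^2\ge R^2r/n$.*

*(ii) Arbitrary learners, with $p=1$ and $r=\log(T)/T$, provided that $\sigma^2\ge R^2/T$ and $3\le T\le e^n$.*

*(iii) Frozen learners, with $r=(T/n)^{-1/p}$, provided that $\sigma^2\ge R^2r/n$ and $T\ge n\ge2$.*

The lower limits on $\sigma$ in (i) and (iii) are necessary up to constants. By Cauchy–Schwarz, the zero predictor has excess risk at most $LN\sigma$.

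**Remark 1 (Dependence on the Feature Map).** Suppose that $\|\Phi(s_0)\|=K$ for some $s_0$. Then Thm. 6 holds with $R$ replaced by $R\max(1,K)\ge\kappa/\sqrt2$. For $K\le1$, use only the block $B$. For $K>1$, take $s\equiv s_0$, $B=0$ and $H=\theta\otimes\Phi(s_0)\Phi(s_0)^\top/K^2$. This gives $\|G\|_p=\|\theta\|_p$ and $\tau_G(s_0)=K^2\theta$, so the class contains the unconditional class with parameters $(KN,\sigma/K)$.

**Frozen Vs. Adapted Representations.** Each upper bound has the form $LN\sigma/\sqrt n$ plus $L\kappa N$ times an overhead, up to constants. The overheads are as follows.

| | Frobenius class ($p=2$) | Trace class ($p=1$) |
|---|---|---|
| Bound (1), optimally scaled | $T^{-1/4}$ | $T^{-1/4}$ |
| Algorithm 1, frozen | $(nT)^{-1/4}$ | $\sqrt{\log(1+T/n)/T}$ |
| Algorithm 1, adapted | $n^{-1/2}T^{-1/4}$ | $\sqrt{\log(1+T)/(nT)}$ |

In the ranges of Thm. 6, our four entries are optimal, except possibly for the logarithm in the frozen trace case. For every $p\in(1,2]$, the best frozen learner with $nT$ tasks has the same rate as the best unrestricted learner with $T$ tasks. Chua et al. (2021) earlier separated frozen from fine-tuned representations when tasks share a representation only approximately. Our separation holds against every rule for choosing $\hat\tau$.

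**Comparison to Multitask Learning.** Consider the unconditional case, with $W=\mathbb E\,w_\mu w_\mu^\top$ and $C=\mathbb E\,C_\mu$. For bounded losses and a known bound $N$ on $\|W^{1/2}\|_1$, the multitask approach described in Sec. 1 gives the rate
$$LN\sqrt{\frac{\|C\|_\infty+R^2\log(nT)/T}{n}}.$$
Thus an overhead near $1/\sqrt{nT}$ was already attainable in this special case.

These environments belong to $\mathcal P_1(N,\|C\|_\infty^{1/2})$, as the choice $B=W^{1/2}/\operatorname{Tr}W^{1/2}$ shows. Cor. 5 therefore replaces $\log(nT)$ by $\log(1+T)$, which Thm. 6(ii) shows to be necessary. It also replaces $\|C\|_\infty$ by $\mathcal C(G)$, which ignores input variance in directions the representation does not use. Our results further cover side information, frozen learners, and the classes with $p>1$, on which the trace is unbounded as $d$ grows. Finally, Algorithm 1 stores no past data, and (5) requires no bound $N$.

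## 6 Conclusion

We showed that entropic proximal steps reduce the cost of learning a conditioning function by a factor of order $\sqrt n$ for frozen representations, and of order $n$ for adapted ones. Both gains are optimal in the worst case.

Two logarithmic gaps remain, both for $p=1$. One concerns frozen learners. The other concerns arbitrary learners outside the range of Thm. 6(ii). Our guarantees hold in expectation and assume that the convex problem (3) is solved exactly, which costs more than a gradient step. High-probability bounds, inexact steps and an experimental comparison are natural next questions.

# Appendix

App. A treats the within-task algorithm. App. B collects matrix inequalities and proves Prop. 4. App. C proves Props. 1 and 2, and App. D proves Thm. 6.

## A Properties of the Within-Task Algorithm

The subgradient in the first lemma is known (Denevi et al., 2019). We include a proof for completeness.

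**Lemma 7 (Subgradient of the Optimal Value).** *For every $\theta\succeq0$ and $Z$, there is a vector $g$ with $\|g\|\le LR$ such that*
$$F(\theta',Z)\ge F(\theta,Z)+\tfrac12\langle g,(\theta-\theta')g\rangle\qquad\text{for all }\theta'\succeq0.$$
*In particular, $F(\cdot,Z)$ is convex and Lipschitz.*

*Proof.* Let $w_\theta=A(\theta,Z)$. Then $w_\theta=\theta^{1/2}v$, where $v$ minimizes $\mathcal R_Z(\theta^{1/2}v)+\frac12\|v\|^2$. Optimality gives $v=-\theta^{1/2}g$ for some $g\in\partial\mathcal R_Z(w_\theta)$. Hence $\|g\|\le LR$, $w_\theta=-\theta g$, and $F(\theta,Z)=\mathcal R_Z(w_\theta)+\frac12\langle g,\theta g\rangle$. For every $w$, convexity gives
$$\mathcal R_Z(w)+\tfrac12|w|_{\theta'}^2\ge\mathcal R_Z(w_\theta)+\langle g,\theta g\rangle+\langle g,w\rangle+\tfrac12|w|_{\theta'}^2.$$
The last two terms sum to at least $-\frac12\langle g,\theta'g\rangle$, which proves the claim. ∎

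The second lemma is a leave-one-out stability argument in the style of Bousquet and Elisseeff (2002). Its factor $1+1/n$ replaces the factor $2$ used by DPC.

**Lemma 8 (Risk for a Fixed Representation).** *For fixed $\theta\succ0$ and $Z\sim\mu^n$,*
$$\mathbb E\,\mathcal R_\mu(A(\theta,Z))\le\mathbb E\,F(\theta,Z)+\Big(1+\frac1n\Big)\frac{L^2\operatorname{Tr}(\theta C_\mu)}n.$$

*Proof.* Draw $n+1$ examples, and write $\ell_i(w)=\ell(\langle x_i,w\rangle,y_i)$. Let $w^\circ$ minimize $J=\sum_{i=1}^{n+1}\ell_i+\frac n2|\cdot|_\theta^2$, and let $w_i$ minimize $J-\ell_i$. Thus $w_i$ is the output of $A(\theta,\cdot)$ on the other $n$ examples.

Both objectives are $n$-strongly convex in $|\cdot|_\theta$. Adding their two growth inequalities gives
$$n|w_i-w^\circ|_\theta^2\le\ell_i(w_i)-\ell_i(w^\circ)\le L\langle x_i,\theta x_i\rangle^{1/2}|w_i-w^\circ|_\theta.$$
It follows that $\ell_i(w_i)\le\ell_i(w^\circ)+L^2\langle x_i,\theta x_i\rangle/n$.

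Put $\varrho=\mathbb E\,\mathcal R_\mu(A(\theta,Z))=\mathbb E\,\ell_i(w_i)$. Summing over $i$ gives
$$(n+1)\varrho\le\mathbb E\,J(w^\circ)+\frac{n+1}nL^2\operatorname{Tr}(\theta C_\mu).$$
Also, $\mathbb E\,J(w^\circ)\le\mathbb E\,J(w_{n+1})=n\,\mathbb E\,F(\theta,Z)+\varrho$. Substitute this bound, subtract $\varrho$, and divide by $n$. ∎

## B Matrix Inequalities

We use four classical facts about symmetric matrices. They can be found in Tropp (2015, Chapters 3 and 8).

1. The relative entropy $D$ is nonnegative and jointly convex.
2. If $X\preceq Y$, then $\operatorname{Tr}e^X\le\operatorname{Tr}e^Y$.
3. (Golden–Thompson) $\operatorname{Tr}e^{X+Y}\le\operatorname{Tr}(e^Xe^Y)$.
4. (Lieb–Tropp) For fixed $Y$ and bounded random $X$, $\mathbb E\operatorname{Tr}e^{Y+X}\le\operatorname{Tr}\exp(Y+\log\mathbb E\,e^X)$.

For $X,G\in\mathbb G$ with $G\succ0$, we also have
$$\sup_{U\in\mathbb G_+}\big\{\langle U,X\rangle-D(U\|G)\big\}=\operatorname{Tr}\exp(\log G+X)-\operatorname{Tr}G.\tag{6}$$
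Indeed, the objective is concave, and its gradient vanishes at $U=\exp(\log G+X)\in\mathbb G_+$.

**Lemma 9 (Moment Criterion).** *Let $X\in\mathbb G$ be bounded and random. Let $\Gamma,G\in\mathbb G$ be fixed, with $G\succ0$. If $\mathbb E\,e^X\preceq I+\Gamma$, then*
$$\mathbb E\sup_{U\in\mathbb G_+}\big\{\langle U,X-\Gamma\rangle-D(U\|G)\big\}\le0.$$

*Proof.* We have $\log\mathbb E\,e^X\preceq\mathbb E\,e^X-I\preceq\Gamma$. Facts 4 and 2 give $\mathbb E\operatorname{Tr}\exp(\log G-\Gamma+X)\le\operatorname{Tr}G$. The claim follows from (6). ∎

The next lemma plays the role of the subexponential moment bounds of Maurer and Pontil (2013).

**Lemma 10 (Rademacher Sums).** *Fix $x_1,\dots,x_n$ of norm at most $R$. Let $S=\sum_i\xi_ix_i$, where the $\xi_i$ are independent uniform signs. If $\alpha>0$ and $v=2\alpha nR^2<1$, then*
$$\mathbb E\big[e^{\alpha\|S\|^2}SS^\top\big]\preceq(1-v)^{-3/2}\sum_ix_ix_i^\top.$$

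*Proof.* Let $\zeta$ be an independent standard Gaussian vector, and put $t_i=\sqrt{2\alpha}\langle\zeta,x_i\rangle$. Then $e^{\alpha\|S\|^2}=\mathbb E_\zeta\exp(\sum_it_i\xi_i)$. Fix $u\in\mathbb R^d$, and set $c_i=\langle u,x_i\rangle$ and $Y=\sum_it_i^2$.

Under the exponential tilt, the signs are independent with means $\tanh t_i$. Therefore
$$
\begin{aligned}
\mathbb E_\xi\big[\langle u,S\rangle^2e^{\sum_it_i\xi_i}\big]
&=\Big(\prod_i\cosh t_i\Big)\Big[\sum_ic_i^2(1-\tanh^2t_i)+\Big(\sum_ic_i\tanh t_i\Big)^2\Big]\\
&\le(1+Y)e^{Y/2}\sum_ic_i^2.
\end{aligned}
$$
Here we used $\cosh t\le e^{t^2/2}$, $|\tanh t|\le|t|$ and Cauchy–Schwarz.

The variable $Y$ is distributed as $\sum_jv_j\zeta_j^2$, with $v_j\ge0$ and $\sum_jv_j\le v$. The function $f(y)=(1+y)e^{y/2}$ is convex and increasing on $[0,\infty)$. By Jensen's inequality,
$$\mathbb E f(Y)\le\mathbb E f(v\zeta_1^2)=(1-v)^{-1/2}+v(1-v)^{-3/2}=(1-v)^{-3/2}.\qquad∎$$

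*Proof of Prop. 4.* Let $(\lambda_i,u_i)$ and $(\nu_j,v_j)$ be orthonormal eigensystems of $G+\varepsilon I$ and $G_0+\varepsilon I$. Then
$$D_\varepsilon=\sum_{i,j}\langle u_i,v_j\rangle^2\Big(\lambda_i\log\frac{\lambda_i}{\nu_j}-\lambda_i+\nu_j\Big),\qquad\|G-G_0\|_F^2=\sum_{i,j}\langle u_i,v_j\rangle^2(\lambda_i-\nu_j)^2.$$
All these eigenvalues are at least $\varepsilon$, and $(t\log t)''\le1/\varepsilon$ on $[\varepsilon,\infty)$. Taylor's theorem gives the first bound.

If $G_0=0$ and $G$ has eigenvalues $g_i$, then
$$D_\varepsilon=\sum_i\big[(g_i+\varepsilon)\log(1+g_i/\varepsilon)-g_i\big]\le\sum_ig_i\log(1+g_i/\varepsilon).$$
This gives the second bound. The third follows from $(p-1)\log(1+t)\le\log(1+t^{p-1})\le t^{p-1}$. ∎

## C Proofs of the Statements in Sec. 3

### C.1 Proof of Prop. 1

Fix $Z$, put $\theta=\frac85\tau_G(s)\succ0$, and take $g$ from Lemma 7. By (2), the matrix $P=\Psi_s(gg^\top)$ satisfies $0\preceq P\preceq\Lambda I$. Set $X=(P/2-2\hat Q)/\Lambda$. Lemma 7 gives, for every $U\in\mathbb G_+$,
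$$\mathcal L(U,s,Z)\ge F(\theta,Z)+\tfrac45\langle G,P\rangle-\Lambda\langle U,X\rangle.$$
Add $\Lambda D(U\|G)$ and minimize over $U$. By (6) and Golden–Thompson,
$$\mathcal M(G,s,Z)\ge F(\theta,Z)+\tfrac45\langle G,P\rangle-\Lambda\langle G,e^X-I\rangle.\tag{7}$$

We have $X\preceq I/2$, and $e^x\le1+x+\frac35x^2$ for all $x\le1/2$. Moreover, since $0\preceq\hat Q\preceq(\Lambda/n)I$,
$$X^2\preceq\frac2{\Lambda^2}\Big(\frac{P^2}4+4\hat Q^2\Big)\preceq\frac1\Lambda\Big(\frac P2+\frac{8\hat Q}n\Big).$$
Consequently,
$$\Lambda(e^X-I)\preceq\tfrac45P-\Big(2-\frac{24}{5n}\Big)\hat Q.$$
Substituting in (7), the terms in $P$ cancel. For $n\ge16$ we have $2-\frac{24}{5n}\ge\frac85(1+\frac1n)$, so
$$\mathcal M(G,s,Z)\ge F(\theta,Z)+\Big(1+\frac1n\Big)\frac{L^2\operatorname{Tr}(\theta C_Z)}n.$$
Take expectations and apply Lemma 8. ∎

### C.2 Proof of Prop. 2

Put $Q=\mathbb E_Z\hat Q=\frac{L^2}n\Psi_s(C_\mu)$, $v=8\eta\Lambda/n=\delta/4$ and $b=2(1-v)^{-3/2}$. Define the following function, which does not depend on $Z$:
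$$\Omega(w)=\inf_{U\in\mathbb G_+}\Big\{\tfrac12|w|^2_{\tau_U(s)}+b\langle U,Q\rangle+\frac{D(U\|G)}{2\eta}\Big\}.$$
Exchanging the two suprema shows that its conjugate is
$$\Omega^*(g)=\frac1{2\eta}\sup_{U\in\mathbb G_+}\big\{\langle U,\eta\Psi_s(gg^\top)-2\eta bQ\rangle-D(U\|G)\big\}.\tag{8}$$
By (6), $\Omega^*$ is bounded on bounded sets. Hence $\Omega$ grows faster than linearly, and all the suprema below are bounded.

Let $\hat w=A(\tau_{G^+}(s),Z)$. By the definition of $G^+$,
$$\mathcal M(G,s,Z)=\mathcal R_Z(\hat w)+\tfrac12|\hat w|^2_{\tau_{G^+}(s)}+a\langle G^+,\hat Q\rangle+\frac{D(G^+\|G)}\eta.$$
Add and subtract $b\langle G^+,Q\rangle$, and split the entropy into two halves. This gives $\mathcal R_\mu(\hat w)-\mathcal M(G,s,Z)\le E_1+E_2$, where
$$E_1=\sup_w\big\{\mathcal R_\mu(w)-\mathcal R_Z(w)-\Omega(w)\big\},\qquad E_2=\sup_{U\in\mathbb G_+}\Big\{\langle U,bQ-a\hat Q\rangle-\frac{D(U\|G)}{2\eta}\Big\}.$$
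We show that both terms have nonpositive expectation.

**The term $E_1$.** Let $\xi_i$ be independent uniform signs, and put $S=\sum_i\xi_ix_i$. Symmetrization with an independent copy of $Z$ gives
$$\mathbb E\,E_1\le\mathbb E\sup_w\Big\{\frac2n\sum_i\xi_i\ell(\langle x_i,w\rangle,y_i)-\Omega(w)\Big\}.$$
We next use contraction with an offset (Meir and Zhang, 2003). For any function $\psi$ and any $c$-Lipschitz function $\phi$,
$$
\begin{aligned}
\mathbb E_\xi\sup_w\{\psi(w)+\xi\phi(\langle x,w\rangle)\}
&\le\tfrac12\sup_{w,w'}\{\psi(w)+\psi(w')+c|\langle x,w-w'\rangle|\}\\
&=\mathbb E_\xi\sup_w\{\psi(w)+c\,\xi\langle x,w\rangle\}.
\end{aligned}
$$
Applying this to one sign at a time yields $\mathbb E\,E_1\le\mathbb E\,\Omega^*(2LS/n)$.

Now set $X=\frac{4\eta L^2}{n^2}\Psi_s(SS^\top)$ and $\alpha=4\eta L^2(1+K^2)/n^2$. By (2), $0\preceq X\preceq\alpha\|S\|^2I$, and hence $e^X\preceq I+e^{\alpha\|S\|^2}X$. Also, $2\alpha nR^2=v$. Apply Lemma 10 conditionally on the inputs, and then average over them:
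$$\mathbb E\,e^X\preceq I+\frac{4\eta L^2}{n^2}(1-v)^{-3/2}\Psi_s(nC_\mu)=I+2\eta bQ.$$
By (8) and Lemma 9, $\mathbb E\,\Omega^*(2LS/n)\le0$.

**The term $E_2$.** Since $a\le4$, we have $0\preceq2\eta a\hat Q\preceq vI$. On $[0,v]$, $e^{-y}\le1-(1-v/2)y$. Therefore
$$\mathbb E\,e^{-2\eta a\hat Q}\preceq I-2\eta a(1-v/2)Q.$$
Furthermore,
$$(1-v/2)(1-v)^{3/2}\ge(1-v)^2\ge1-\delta/2\ge\frac1{1+\delta},$$
so $a(1-v/2)\ge b$. Lemma 9, with $X=-2\eta a\hat Q$ and $\Gamma=-2\eta bQ$, gives $\mathbb E\,E_2\le0$. ∎

## D Proof of Thm. 6

All the environments below have constant side information. We identify $G$ with its block $B$, so that $\tau_G=G$. We prove a lower bound of order $LN\sigma/\sqrt n$ and, in each of the three cases, one of order $LNR\sqrt{r/n}$. The larger of the two gives the theorem.

### D.1 A One-Dimensional Problem

Fix $h>0$, $\gamma\in(0,1/2]$ and a bit $\omega$. Let the input be $Re_j$. Let the label be $Rh$ with probability $(1-\gamma)/2+\gamma\omega$, and $0$ otherwise. The risk is minimized at $w_j=h\omega$. If $v_j$ denotes $w_j/h$ clipped to $[0,1]$, the excess risk of $w$ is at least
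$$LRh\gamma\,|v_j-\omega|.\tag{9}$$
The Kullback–Leibler divergence between the two label distributions, in either order, is $\gamma\log\frac{1+\gamma}{1-\gamma}\le2.2\gamma^2$.

If two distributions have divergence at most $0.55$, Pinsker's inequality bounds their total variation distance by $0.53$. Every statistic $v\in[0,1]$ then satisfies
$$\tfrac12\big(\mathbb E_0v+\mathbb E_1(1-v)\big)\ge\tfrac29.\tag{10}$$

**The term $LN\sigma/\sqrt n$.** Use this problem with $j=1$, input $\sigma e_1$ (that is, $\sigma$ in place of $R$), $h=N$ and $\gamma=1/(2\sqrt n)$. Let each task draw its own uniform bit. The matrix $G=e_1e_1^\top$ shows that this environment belongs to $\mathcal P_p(N,\sigma)$.

The training tasks are independent of the new bit. The two possible distributions of the new dataset have divergence at most $0.55$. By (9) and (10), $\mathcal E(\hat w)\ge LN\sigma/(9\sqrt n)$.

### D.2 Arbitrary Learners

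Take $T$ disjoint blocks of $b$ coordinates, and fix $\omega\in\{0,1\}^{Tb}$. In the environment $\rho_\omega$, a task selects a block uniformly. Each of its examples selects a coordinate $j$ uniformly in that block, and then follows App. D.1 with bit $\omega_j$. The target vector is $h\omega$ restricted to the block.

Let $\mathbb P_\omega^j$ be the distribution of all the data, conditioned on the new task selecting the block of $j$. By (9), the excess risk in $\rho_\omega$ is at least
$$\frac{LRh\gamma}{Tb}\sum_j\mathbb E_\omega^j|v_j-\omega_j|.\tag{11}$$
Under $\mathbb P^j_\omega$, the expected number of inputs equal to $Re_j$ is $2n/b$. Half of them come from the training tasks and half from the new task. If $\omega$ and $\omega'$ differ only at $j$, the chain rule therefore gives
$$\mathrm{KL}(\mathbb P_\omega^j\,\|\,\mathbb P_{\omega'}^j)\le4.4\,\gamma^2n/b.\tag{12}$$

**Part (i).** We use Assouad's method. Take $b=2n$, $\gamma=1/2$ and $h^2=N^2T^{-1/p}/(2n)$. Let $G$ be $T^{-1/p}$ times the projector onto the span of the target vectors. This span has dimension at most $T$, so
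$$\|G\|_p\le1,\qquad\mathcal W(G)\le T^{1/p}bh^2=N^2,\qquad\mathcal C(G)\le\frac{R^2T^{-1/p}}{2n}\le\sigma^2.$$
Thus every $\rho_\omega$ belongs to the class. The divergence in (12) is at most $0.55$. Average (11) over uniform $\omega$ and apply (10) to each coordinate. Some $\rho_\omega$ then has excess risk at least
$$\frac{LRh}9=\frac{LRN}9\sqrt{\frac{T^{-1/p}}{2n}}.$$

**Part (ii).** We use an asymmetric testing argument, related to the adaptivity lower bound of Carmon and Hinder (2024). Take $b=1$, $h=N\sqrt T$ and $\gamma=\frac15\sqrt{\log(T)/n}\le\frac15$. Consider only $\omega\in\{0,e_1,\dots,e_T\}$. For $\omega=0$ or $\omega=e_j$, the matrix $G=e_je_j^\top$ gives $\mathcal W(G)\le N^2$ and $\mathcal C(G)=R^2/T\le\sigma^2$. All these environments are therefore in the class.

Suppose that the excess risk is below $LRh\gamma/(2T)$ in each of them. By (11), $q_j=\mathbb E^j_{e_j}v_j>1/2$ for every $j$, while $p_j=\mathbb E^j_0v_j<1/(2T)$ for some $j$. For this $j$, apply the data-processing inequality to a Bernoulli variable with conditional mean $v_j$:
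$$\mathrm{KL}(\mathbb P^j_{e_j}\,\|\,\mathbb P^j_0)\ge q_j\log\frac1{p_j}-\log2>\frac12\log\frac T2.$$
However, (12) bounds this divergence by $0.176\log T$, which is a contradiction for $T\ge3$. Some environment therefore has excess risk at least
$$\frac{LRh\gamma}{2T}=\frac{LRN}{10}\sqrt{\frac{\log T}{nT}}.$$

### D.3 Frozen Learners

**The environments.** Let $m=\lceil4T/n\rceil\le5T/n$, and take $m$ disjoint groups of $n$ coordinates. An environment is specified by a set $J$ containing one coordinate from each group. A task selects one of the $mn$ coordinates uniformly, say $j$, and all its inputs equal $Re_j$. If $j\in J$, every label is $Rh$, and $w_\mu=he_j$. Otherwise the labels follow App. D.1 with $\omega=0$ and $\gamma=1/(8\sqrt n)$, and $w_\mu=0$.

Set $h^2=N^2nm^{-1/p}$ and $G=m^{-1/p}\sum_{j\in J}e_je_j^\top$. Then $\|G\|_p=1$, $\mathcal W(G)=N^2$ and $\mathcal C(G)=R^2m^{-1/p}/n\le\sigma^2$. Every such environment belongs to the class.

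**The within-task predictor.** A frozen learner selects a matrix $\theta\succeq0$ independently of the new task. On a task with coordinate $j$, put $\vartheta=R^2\theta_{jj}$. If $\vartheta>0$, the least value of $|w|_\theta^2$ subject to $Rw_j=u$ is $u^2/\vartheta$. The prediction $u$ therefore minimizes $\frac Ln\sum_i|u-y_i|+u^2/(2\vartheta)$, which gives
$$u=\min\{Rh,\,L\vartheta Y_+\},\qquad Y=\frac1n\sum_i\Big(\frac{2y_i}{Rh}-1\Big),\qquad Y_+=\max(Y,0).$$
This formula also holds when $\vartheta=0$. Call $j$ *active* if $L\vartheta\ge Rh/2$.

If $j\in J$ is inactive, then $Y=1$ and $u<Rh/2$. The excess risk on that task is at least $LRh/2$.

If $j\notin J$ is active, then $u\ge RhY_+/2$. Couple $Y$ with an average $Y^0$ of $n$ uniform signs, so that $Y\le Y^0$ and $\mathbb E(Y^0-Y)=\gamma$. We have $\mathbb E(Y^0)^2=1/n$ and $\mathbb E(Y^0)^4\le3/n^2$, so Hölder's inequality gives $\mathbb E|Y^0|\ge1/\sqrt{3n}$. Hence
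$$\mathbb E\,Y_+\ge\frac1{2\sqrt{3n}}-\gamma\ge\frac1{8\sqrt n}.$$
By (9), the expected excess risk on that task is at least $LRh/(128n)$.

**Averaging over $J$.** Fix $j$, and fix the elements of $J$ in all the other groups. For $i$ in the group of $j$, let $\pi_i$ be the probability that $j$ is active when $i\in J$. The environments with $i\in J$ and with $j\in J$ differ only on tasks that select $i$ or $j$. The probability that some training task does so is at most $2T/(mn)\le1/2$. Thus $(1-\pi_j)+\pi_i\ge1/2$ for every $i$.

Choose the element of $J$ in this group uniformly. Since $n\ge2$, the average excess risk on the task with coordinate $j$ is at least
$$\frac{1-\pi_j}n\cdot\frac{LRh}2+\frac1n\sum_{i\ne j}\pi_i\frac{LRh}{128n}\ge\frac{LRh}{256n}\Big(1-\pi_j+\min_{i\ne j}\pi_i\Big)\ge\frac{LRh}{512n}.$$
Now average over the other groups and over $j$. Some set $J$ must satisfy
$$\mathcal E(\hat w)\ge\frac{LRh}{512n}=\frac{LRN}{512}\sqrt{\frac{m^{-1/p}}n}.$$
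Since $m\le5T/n$, this proves (iii). ∎
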